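# UNCONSTRAINED VARIATIONAL PRINCIPLES FOR EIGENPROBLEMS OF DEFINITE TYPE THAT ARE NONLINEAR IN THE EIGENVALUE

Claude

*Autonomous unpublished manuscript*

## 1.1 INTRODUCTION

The eigenvectors of a positive definite self-adjoint operator with compact resolvent can be found without a normalization constraint. Let $a[u]$ be the quadratic form of the operator and let $p>2$. Auchmuty, 2001, theorem 1.4.1, proved that the nonzero critical points of

$$\mathcal F_p(u)=\tfrac12a[u]+\tfrac1p\|u\|^p-\tfrac\mu2\|u\|^2 \tag{1.1}$$

are the suitably scaled eigenvectors whose eigenvalues lie below $\mu$. When there are such eigenvalues, the minimum of $\mathcal F_p$ determines the least of them. That paper also finds the Morse indices, and it reaches higher eigenvalues by imposing orthogonality constraints.

Auchmuty and Rivas, 2015 extended the theory to pairs of bilinear forms, and a related functional appears in Kim, 2016. For matrices there are unconstrained principles which give several eigenvalues at once and whose local minimizers are all global. See Wen, Yang, Liu and Zhang, 2016, Gao, Li and Shen, 2023 and Chapman, Wells and Lawry Aguila, 2023.

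In all of this work the eigenvalue enters linearly. Damping, delay, dispersion and the elimination of a component from a system lead instead to the problem of finding $\lambda$ and $u\ne0$ with

$$t(\lambda)(u,v)=0\quad\text{for all } v \text{ in } X, \tag{1.2}$$

where $t(\lambda)$ is a symmetric form on a Hilbert space $X$ that depends nonlinearly on $\lambda$. The variational theory of (1.2) consists of minimax and constrained principles for a generalized Rayleigh quotient. It goes back to Duffin, 1955 and Hadeler, 1968, and was developed in Voss and Werner, 1982, Eschwé and Langer, 2004, Langer and Strauss, 2016 and Jacob, Langer and Trunk, 2026. Liang and Li, 2015 give trace principles for hyperbolic quadratic problems. We know of no earlier analog of (1.1) for the general problem (1.2).

This paper supplies one, and it yields the first $k$ eigenvalues simultaneously. We assume that $t$ is of class $C^2$, is coercive for one value of $\lambda$, and obeys $t'\le0$ and $|t''[u]|\le-Mt'[u]$. No compactness or analyticity is needed. For $U=(u_1,\dots,u_k)$ in $X^k$ and $q$ in $\mathbb R^k$, write $Uq$ for the combination of the $u_i$ with coefficient vector $q$. Set

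$$\mathcal F(U)=\max\sum_{j=1}^k\Big\{\tfrac12t(\theta_j)[Uq_j]-\varphi(\theta_j)\Big\}. \tag{1.3}$$

The maximum is over real numbers $\theta_j$ and orthonormal bases $q_1,\dots,q_k$ of $\mathbb R^k$. One permissible choice is $\varphi(\lambda)=\frac12\int_\lambda^\mu(\mu-s)e^{K(\mu-s)}ds$ with $K=10^4M\sqrt k$.

For this choice we prove that $\mathcal F$ is coercive and of class $C^2$ on all of $X^k$. Its critical points are the rotations of $k$-tuples of scaled eigenvectors and zero vectors, and their Morse indices are given by an explicit formula. Every local minimizer is global, and

$$\inf_{X^k}\mathcal F=-\sum_{j=1}^k\varphi\big(\min(\lambda_j,\mu)\big), \tag{1.4}$$

where the $\lambda_j$ are the minimax levels of (1.2). The main theorem allows a larger class of functions $\varphi$. It contains theorem 1.4.1 of Auchmuty, 2001, for every $p>2$, as a case with $k=1$ and $M=0$.

The difficulty is that the maximization in (1.3) is not a concave problem. We show that it nevertheless has only one stationary point. This depends on the growth of $\varphi$, and for $k\ge2$ the rate $M\sqrt k$ is optimal up to an absolute constant. We have not tried to make that constant small.

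Section 1.2 lists the assumptions and some standard consequences. Section 1.3 proves the inequality on which the rest depends. The variational principle is established in section 1.4 and its Morse theory in section 1.5. Section 1.6 shows that the growth rate is necessary. In section 1.7, monotonicity of $t$ is replaced by the Virozub–Matsaev condition, which admits indefinite weights. Section 1.8 treats elliptic problems and Dirac operators with bounded attractive potentials.

## 1.2 QUADRATIC FORMS DEPENDING ON A PARAMETER

Let $X$ be a real Hilbert space. A *form* is a bounded symmetric bilinear form $a$ on $X$, and $a[u]=a(u,u)$. It is *coercive* if $a[u]\ge c\|u\|^2$ for some $c>0$. Its *Morse index* is the supremum of the dimensions of the subspaces on which it is negative definite. Its *nullity* is the dimension of $\{u:a(u,\cdot)=0\}$. Either may be infinite.

We require the following of the forms $t(\lambda)$, $\lambda\in\mathbb R$.

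**($\mathcal T1$):** The map $\lambda\mapsto t(\lambda)$ is of class $C^2$ in norm, and $t(\alpha)$ is coercive for some $\alpha$.

**($\mathcal T2$):** The forms $b(\lambda)=-t'(\lambda)$ are nonnegative, and there is an $M\ge0$ with $|b'(\lambda)[u]|\le Mb(\lambda)[u]$ for all $\lambda$ and $u$.

Integration and polarization of ($\mathcal T2$) give

$$b(s)[u]\le e^{M|s-s'|}b(s')[u],\qquad |b'(s)(u,v)|\le M\,b(s)[u]^{1/2}b(s)[v]^{1/2}. \tag{1.5}$$

If $b(s)[u]=0$ for one $s$, then $t(\cdot)[u]$ is therefore constant and equal to $t(\alpha)[u]$. Hence

$$u\ne0\ \text{ and }\ t(\lambda)[u]\le0\quad\Longrightarrow\quad b(s)[u]>0\ \text{ for all } s. \tag{1.6}$$

Let $n(\lambda)$ and $\nu(\lambda)$ be the Morse index and nullity of $t(\lambda)$. When $\nu(\lambda)>0$, we call $\lambda$ an *eigenvalue* of multiplicity $\nu(\lambda)$, and the nonzero solutions of (1.2) are its *eigenvectors*. The set where $n\ge j$ is open, and $n$ is nondecreasing. So there are numbers $\alpha\le\lambda_1\le\lambda_2\le\dots\le\infty$ such that

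$$n(\lambda)\ge j\iff\lambda>\lambda_j. \tag{1.7}$$

These are the *minimax levels*. The next two lemmas are known; compare Eschwé and Langer, 2004 and lemmas 2.10 and 2.11 of Langer and Strauss, 2016.

**Lemma 1.2.1** *Assume ($\mathcal T1$)–($\mathcal T2$), and that $t(\mu)$ is the sum of a coercive form and a compact form. Then $\nu(\lambda)=\#\{j:\lambda_j=\lambda\}$ for every $\lambda\le\mu$.*

PROOF: Since $t(\lambda)\ge t(\mu)$, the form $t(\lambda)$ is also coercive plus compact. Thus $N=n(\lambda)+\nu(\lambda)$ is finite, and $t(\lambda)$ is coercive on a closed subspace of codimension $N$. This persists for $\lambda'$ near $\lambda$, so $n(\lambda')\le N$. Also $t(\lambda)\le0$ on a subspace of dimension $N$. By (1.6), $t(\lambda')$ is negative definite there for $\lambda'>\lambda$. So $n$ jumps by exactly $\nu(\lambda)$ at $\lambda$, and (1.7) applies. □

Given numbers $\theta_1,\dots,\theta_k$, we write

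$$b_{il}=\int_0^1b\big(\theta_i+s(\theta_l-\theta_i)\big)\,ds. \tag{1.8}$$

If $u_l$ is an eigenvector for $\theta_l$, then

$$(\theta_l-\theta_i)\,b_{il}(v,u_l)=t(\theta_i)(v,u_l)\quad\text{for all } v. \tag{1.9}$$

In particular, eigenvectors for different eigenvalues obey $b_{il}(u_i,u_l)=0$. This is the classical generalized orthogonality; see Hadeler, 1968 or Szyld, Vecharynski and Xue, 2015.

**Lemma 1.2.2** *Assume ($\mathcal T1$)–($\mathcal T2$). Let $u_1,\dots,u_m$ be eigenvectors for $\theta_1,\dots,\theta_m$, those with a common eigenvalue being linearly independent. Let $z=\sum h_iu_i$ with $h\neq0$. Then $t(\theta)[z]<0$ for $\theta>\max\theta_i$, and $t(\theta)[z]>0$ for $\theta<\min\theta_i$. In particular, the $u_i$ are linearly independent.*

PROOF: The function $t(\cdot)(u_i,u_l)$ vanishes at both $\theta_i$ and $\theta_l$. For $\theta>\max\theta_i$ this gives

$$t(\theta)[z]=-\int_{-\infty}^\theta b(s)\Big[\sum_{\theta_i\le s}h_iu_i\Big]ds .$$

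Just to the right of the least $\theta_i$ with $h_i\ne0$, the sum is an eigenvector. The integrand is positive there by (1.6). The other case is symmetric. □

## 1.3 AN INEQUALITY FOR ORTHOGONAL SYSTEMS

In this section the vectors $u_i$ obey the generalized orthogonality relations, but need not be eigenvectors. No restriction is placed on the spread or the separation of the numbers $\theta_i$.

**Theorem 1.3.1** *Assume ($\mathcal T1$)–($\mathcal T2$) and $K\ge10^4M\sqrt k$. Let $u_1,\dots,u_k$ in $X$ and $\theta_1,\dots,\theta_k$ in $\mathbb R$ obey $b_{il}(u_i,u_l)=0$ for $i\ne l$. Then, for all $\theta$ in $\mathbb R$ and $h$ in $\mathbb R^k$,*

$$\sum_{i,l}h_ih_l\int_{\theta_i}^\theta b(s)(u_i,u_l)\,ds\ \ge\ \sum_ih_i^2\,b(\theta_i)[u_i]\int_{\theta_i}^\theta e^{-K(s-\theta_i)}ds. \tag{1.10}$$

PROOF: The right side is nonincreasing in $K$. When $M=0$ there is equality for $K=0$. Otherwise we translate and rescale $s$ so that $\theta=0$ and $M=1$, and take $K=10^4r$ with $r=\sqrt k$. By (1.5), vectors with $b(\theta_i)[u_i]=0$ contribute nothing. Discard them, and normalize the others by $b(\theta_i)[u_i]=1$.

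Put $|u|_s=b(s)[u]^{1/2}$, $G_{il}(s)=b(s)(u_i,u_l)$ and $I_{il}=\int_{\theta_i}^0G_{il}$. By orthogonality, $I_{il}=I_{li}$. We must prove that

$$\sum_{i,l}h_ih_lI_{il}\ge\sum_ih_i^2\,\frac{1-e^{K\theta_i}}K. \tag{1.11}$$

The function $G_{il}-\delta_{il}$ has mean value zero on the segment joining $\theta_i$ and $\theta_l$, so it vanishes somewhere on it. For any interval $\Delta$ containing $\theta_i$ and $\theta_l$, it follows that

$$\sup_\Delta|G_{il}-\delta_{il}|\le\int_\Delta|G_{il}'|. \tag{1.12}$$

Also, by ($\mathcal T2$), each principal submatrix $G_J$ obeys $\|G_J'\|\le\|G_J\|$ in operator norm.

*Step 1. A Bessel inequality.* Let $\Delta$ have length $1/(2r)$, and put $J=\{i:\theta_i\in\Delta\}$ and $\gamma=\sup_\Delta\|G_J\|$. The Frobenius norm of $G_J'$ is at most $r\gamma$ on $\Delta$. So (1.12) gives $\gamma\le1+\gamma/2$, that is, $\gamma\le2$.

Given $s$, tile $\mathbb R$ by consecutive intervals $\Delta_m$, $m\in\mathbb Z$, of this length, with $\Delta_0$ centered at $s$. For real $c_i$, let $z_m=\sum_{\theta_i\in\Delta_m}c_iu_i$. By (1.5),

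$$|z_m|_s^2\le2\sum_{\theta_i\in\Delta_m}c_i^2e^{|\theta_i-s|}.$$

Now $|\sum z_m|_s^2\le\sum e^{-|m|}\cdot\sum e^{|m|}|z_m|_s^2$, and $|m|\le2r|\theta_i-s|+\frac12$ when $\theta_i\in\Delta_m$. Since $2e^{1/2}\sum e^{-|m|}<8$,

$$\Big|\sum_ic_iu_i\Big|_s^2\le8\sum_ic_i^2e^{3r|\theta_i-s|}. \tag{1.13}$$

*Step 2. The error matrix.* Given $\tau$, put $d_i=|\theta_i-\tau|$ and

$$P_{il}=\min(d_i,d_l)\int_{|s-\tau|\le\max(d_i,d_l)}|G_{il}'(s)|\,ds .$$

Fix $i$ and let $J=\{l:d_l\le d_i\}$. For $|s-\tau|\le d_i$, (1.13) gives $\|G_J'(s)\|\le8e^{6rd_i}$. The same bound holds for the Euclidean length of row $i$ of $G_J'(s)$. For $v_l\ge0$, therefore,

$$\sum_{l\in J}v_lP_{il}\le16\,d_ie^{6rd_i}\Big(\sum_lv_l^2d_l^2\Big)^{1/2}.$$

Multiply by $v_i$ and sum. The symmetry of $P$ and the Cauchy–Schwarz inequality yield

$$\sum_{i,l}v_iv_lP_{il}\le32r\sum_iv_i^2d_i^2e^{12rd_i}. \tag{1.14}$$

*Step 3. The indices with $\theta_i\le0$.* Let $x(s)=\sum_{\theta_i\le s}h_iu_i$. The terms on the left of (1.11) with $\theta_i,\theta_l\le0$ add up to $\int_{-\infty}^0|x(s)|_s^2ds$.

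Put $\delta=1/(100r)$. A *window* is an interval $\Delta=(\tau-\ell,\tau]$ with $\delta/2\le\ell\le\delta$. Define $d_i$ and $P$ using its right endpoint $\tau$. For $\theta_i\in\Delta$ set

$$R=1-e^{-\ell},\qquad R_i=1-e^{-d_i},\qquad p_i=1-R_i/R,\qquad v_i=|h_i|\sqrt{p_i}.$$

The mean of $x$ over $\Delta$ with weight $e^{s-\tau}$ is $\bar x=x(\tau)-\sum_{\theta_i\in\Delta}p_ih_iu_i$. By (1.5) and expansion about this mean,

$$\int_\Delta|x(s)|_s^2ds\ge\int_\Delta e^{s-\tau}|x(s)|_\tau^2ds=R|\bar x|_\tau^2+\sum_{\theta_i,\theta_l\in\Delta}h_ih_l\min(R_i,R_l)\min(p_i,p_l)\,G_{il}(\tau).$$

Here $\min(R_i,R_l)\min(p_i,p_l)\le\min(d_i,d_l)\sqrt{p_ip_l}$. So (1.12) gives

$$\int_\Delta|x(s)|_s^2ds\ge R|\bar x|_\tau^2+\sum_{\theta_i\in\Delta}v_i^2R_i-\sum_{\theta_i,\theta_l\in\Delta}v_iv_lP_{il}. \tag{1.15}$$

*Step 4. The remaining indices.* Let $\Delta$ now be a window with $\tau=0$. Put $J_+=\{l:\theta_l>0\}$, and let $v_l=|h_l|$ for $l\in J_+$. Define

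$$A=\sum_{l\in J_+}h_l^2\theta_l^2e^{12r\theta_l},\qquad E=\sum_{l\in J_+}h_l\int_0^{\theta_l}b(s)(\bar x,u_l)\,ds.$$

Since $x(0)=\bar x+\sum_{\theta_i\in\Delta}p_ih_iu_i$, the terms on the left of (1.11) with an index in $J_+$ add up to

$$\sum_{i,l\in J_+}h_ih_lI_{il}+2\sum_{\theta_i\in\Delta,\ l\in J_+}p_ih_ih_lI_{il}-2E.$$

Compute $I_{il}$ by integrating from whichever of $\theta_i,\theta_l$ is nearer to $0$. Then (1.12) shows that $|I_{il}+\delta_{il}\theta_i|\le P_{il}$. As $p_i|h_i|\le v_i$, the last display is at least

$$-\sum_{l\in J_+}h_l^2\theta_l-\sum_{i,l\in J_+}v_iv_lP_{il}-2\sum_{\theta_i\in\Delta,\ l\in J_+}v_iv_lP_{il}-2|E|. \tag{1.16}$$

By (1.5), $|b'(s)(\bar x,u_l)|\le e^{\theta_l/2}|\bar x|_0$ for $0\le s\le\theta_l$. Hence

$$|E|\le|\bar x|_0\Big(\Big|\sum_{J_+}h_l\theta_lu_l\Big|_0+\sum_{J_+}|h_l|\theta_l^2e^{\theta_l/2}\Big)\le(\sqrt8+1)\,|\bar x|_0A^{1/2}.$$

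The first sum was estimated by (1.13), and the second by Cauchy–Schwarz and $r\theta_l\le e^{r\theta_l}$. Thus $2|E|\le R|\bar x|_0^2+16A/R$, and $16/R\le3250r$ because $\ell\ge\delta/2$.

*Step 5. Summation.* Partition $(-\infty,0]$ into windows. Add (1.15) over all of them, and add (1.16) for the window ending at $0$. Apply (1.14) once for each window, including the indices of $J_+$ with the window ending at $0$. The result is

$$\sum_{i,l}h_ih_lI_{il}\ge\sum_{\theta_i\le0}c_ih_i^2-\sum_{l\in J_+}\big(\theta_l+3300r\theta_l^2e^{12r\theta_l}\big)h_l^2, \tag{1.17}$$

where $c_i=p_i(R_i-32e^{0.12}rd_i^2)$ is computed in the window containing $\theta_i$. We have $R_i\ge d_i-d_i^2/2$, and $p_i\ge e^{-d_i}(1-d_i/\ell)$ by the concavity of $1-e^{-s}$. Therefore

$$c_i\ge d_i\,(1-d_i/\ell)(1-38rd_i)\ge0 .$$

The inequality $e^y-1\ge y+\frac12y^2e^{y/3}$, with $y=K\theta_l$, shows that the coefficients for $J_+$ in (1.17) are at least those in (1.11).

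For the other indices, average (1.17) over two partitions. The first has endpoints $0,-\delta,-2\delta,\dots$. The second has endpoints $0,-\frac12\delta,-\frac32\delta,\dots$. Let $D=-\theta_i\ge0$.

If $D\le\delta/4$, then $d_i=D$ in both partitions. So $c_i\ge D(1-y)$, where $y=238rD<0.6$. Since $(1-y)(1+21y)\ge1$ and $21y\le KD/2$,

$$c_i\ge\frac D{1+KD/2}\ge\frac{1-e^{-KD}}K.$$

If $D>\delta/4$, then in one of the partitions $\ell=\delta$ and $\delta/4\le d_i\le3\delta/4$. The average of the two coefficients is then at least $\frac12\cdot\frac3{16}\cdot0.62\,\delta$, which exceeds $\delta/100=1/K$. This proves (1.11). □

## 1.4 AN UNCONSTRAINED PRINCIPLE FOR THE FIRST $k$ EIGENVALUES

Fix an integer $k\ge1$ and a real number $\mu$. Let $w:\mathbb R\to\mathbb R$ obey

**($\mathcal W$):** $w$ is continuous and $w(\mu)=0$. For some $K\ge10^4M\sqrt k$, the function $e^{K\lambda}w(\lambda)$ is strictly decreasing and tends to $\infty$ as $\lambda\to-\infty$.

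We call $w$ *regular at* $\theta$ if it is $C^1$ near $\theta$ and $w'(\theta)+Kw(\theta)<0$. The function $w(\lambda)=(\mu-\lambda)e^{K(\mu-\lambda)}$ obeys ($\mathcal W$) and is regular everywhere. Define

$$\varphi(\lambda)=\tfrac12\int_\lambda^\mu w(s)\,ds. \tag{1.18}$$

This function is strictly decreasing on $(-\infty,\mu]$.

Let $\Lambda$ be a symmetric $k\times k$ matrix with eigenvalues $\theta_j$ and orthonormal eigenvectors $q_j$. For $U$ in $X^k$ put

$$\mathcal L(U,\Lambda)=\sum_j\Big\{\tfrac12t(\theta_j)[Uq_j]-\varphi(\theta_j)\Big\},\qquad\mathcal F(U)=\sup_\Lambda\mathcal L(U,\Lambda). \tag{1.19}$$

The sum does not depend on the choice of eigenvectors. For orthogonal $O$ we have $\mathcal L(UO,O^T\Lambda O)=\mathcal L(U,\Lambda)$, so $\mathcal F(UO)=\mathcal F(U)$. We call $UO$ a *rotation* of $U$. The use of a dual variable for such functionals goes back to Auchmuty, 1986. The equation $D_U\mathcal L=0$ says that $(U,\Lambda)$ is an invariant pair in the sense of Kressner, 2009.

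Superscripts $[1]$ and $[2]$ will denote first and second divided differences. The following formulae are of the type found in Daletskii and Krein, 1965.

**Lemma 1.4.1** *Assume ($\mathcal T1$) and that $w$ is continuous. Then $\mathcal L$ is $C^1$, and at $\Lambda=\operatorname{diag}(\theta_j)$,*

$$D_U\mathcal L\cdot V=\sum_jt(\theta_j)(u_j,v_j), \tag{1.20}$$

$$D_\Lambda\mathcal L\cdot H=-\tfrac12\sum_{i,l}H_{il}\big(b_{il}(u_i,u_l)-\delta_{il}w(\theta_i)\big). \tag{1.21}$$

*If $w$ is $C^1$ near each $\theta_j$, then $\mathcal L$ is $C^2$ near $(U,\Lambda)$ and*

$$D_\Lambda^2\mathcal L[H]=\sum_{i,j,l}H_{ij}H_{jl}\,t^{[2]}(\theta_i,\theta_j,\theta_l)(u_i,u_l)+\tfrac12\sum_{i,j}w^{[1]}(\theta_i,\theta_j)H_{ij}^2. \tag{1.22}$$

PROOF: $\mathcal L$ is linear in the pair $(t,\varphi)$. A term $\lambda^ma$ in $t$ contributes $\frac12\sum(\Lambda^m)_{il}\,a(u_i,u_l)$, and a term $\lambda^m$ in $\varphi$ contributes $-\operatorname{tr}\Lambda^m$. So for polynomials the formulae follow by expanding $(\Lambda+H)^m$.

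Together with rotation invariance, they bound the derivatives of $\mathcal L$ of order at most $m$ on bounded sets, for $m=1,2$, by the $C^m$ norms of $t$ and $\varphi$ on bounded intervals. Polynomial approximation in these norms gives the general case. For the last assertion, first modify $w$ away from the $\theta_j$ to make it $C^1$ everywhere. □

**Lemma 1.4.2** *Assume ($\mathcal T1$), ($\mathcal T2$) and ($\mathcal W$). For every $U$ in $X^k$, the function $\mathcal L(U,\cdot)$ has exactly one stationary point $\Lambda(U)$. This point is the global maximizer, its eigenvalues are at most $\mu$, and it depends continuously on $U$. If $w$ is regular at these eigenvalues, then $D_\Lambda^2\mathcal L$ is negative definite there.*

PROOF: The derivative of $\frac12t(\theta)[u]-\varphi(\theta)$ is $\frac12(w(\theta)-b(\theta)[u])$. It is negative for $\theta>\mu$. By (1.5) and ($\mathcal W$) it is positive for $\theta$ below some $\theta_*$, uniformly for $u$ in a bounded set. So maximizers exist, and for bounded $U$ their spectra lie in a fixed interval $[\theta_*,\mu]$.

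Let $\Lambda$ be any stationary point. After a rotation, $\Lambda=\operatorname{diag}(\theta_i)$. By (1.21), $b_{il}(u_i,u_l)=\delta_{il}w(\theta_i)$, so theorem 1.3.1 applies. We certify maximality by a dominating matrix, as is done for optimal measurements in Yuen, Kennedy and Lax, 1975. Let

$$Y_{il}=\tfrac12t(\theta_i)(u_i,u_l)-\delta_{il}\varphi(\theta_i),$$

so that $\operatorname{tr}Y=\mathcal L(U,\Lambda)$. For a unit vector $h$ and any $\theta$, (1.10) gives

$$
\begin{aligned}
h^TYh-\Big\{\tfrac12t(\theta)[Uh]-\varphi(\theta)\Big\}
&=\tfrac12\sum_{i,l}h_ih_l\int_{\theta_i}^\theta b(s)(u_i,u_l)\,ds-\tfrac12\sum_ih_i^2\int_{\theta_i}^\theta w(s)\,ds\\
&\ge\sum_ih_i^2\sigma_i(\theta),
\end{aligned}
$$

where

$$\sigma_i(\theta)=\tfrac12\int_{\theta_i}^\theta e^{-Ks}\big(e^{K\theta_i}w(\theta_i)-e^{Ks}w(s)\big)ds .$$

By ($\mathcal W$), $\sigma_i(\theta)>0$ for $\theta\ne\theta_i$. Sum this inequality over the eigenpairs $(\theta_j',q_j')$ of another symmetric matrix $\Lambda'$. Then

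$$\mathcal L(U,\Lambda)-\mathcal L(U,\Lambda')\ge\sum_{i,j}(q_j')_i^2\,\sigma_i(\theta_j'). \tag{1.23}$$

The squared Frobenius norm of $\Lambda'-\Lambda$ is $\sum_{i,j}(q_j')_i^2(\theta_j'-\theta_i)^2$. So the right side of (1.23) is positive unless $\Lambda'=\Lambda$, and $\Lambda$ is the unique maximizer. Continuity follows from uniqueness and the uniform bound on the spectra.

If $w$ is regular at each $\theta_i$, then $\sigma_i(\theta)\ge c(\theta-\theta_i)^2$ for $\theta$ in a bounded set, with $c>0$. So (1.23) also gives the last assertion. □

Call $U=(u_1,\dots,u_k)$ an *eigenframe with levels* $\theta_1\le\dots\le\theta_k\le\mu$ if

(a) $u_j=0$ when $\theta_j=\mu$, and $u_j$ is an eigenvector for $\theta_j$ when $\theta_j<\mu$, and

(b) $b(\theta_j)(u_j,u_l)=\delta_{jl}w(\theta_j)$ whenever $\theta_j=\theta_l$.

Write $\hat\lambda_j=\min(\lambda_j,\mu)$. Our main result is the following.

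**Theorem 1.4.3** *Assume ($\mathcal T1$), ($\mathcal T2$) and ($\mathcal W$), and define $\mathcal F$ by (1.19). Then*

*(i) $\mathcal F$ is coercive and $C^1$ on $X^k$, with $D\mathcal F(U)=D_U\mathcal L(U,\Lambda(U))$,*

*(ii) the critical points of $\mathcal F$ are exactly the rotations of eigenframes, and the critical value for the levels $\theta_j$ is $-\sum_j\varphi(\theta_j)$,*

*(iii) $\inf\mathcal F=-\sum_{j=1}^k\varphi(\hat\lambda_j)$,*

*(iv) the minimizers, if any, are exactly the rotations of eigenframes with levels $\hat\lambda_1,\dots,\hat\lambda_k$,*

*(v) if $t(\mu)$ is coercive plus compact, then $\mathcal F$ is weakly l.s.c. and attains its infimum. If also $\lambda_k<\mu$, then at any minimizer $U$ the eigenvalues of $\Lambda(U)$ are the first $k$ eigenvalues of (1.2), and $U$ maps the eigenvectors of $\Lambda(U)$ to corresponding eigenvectors of (1.2).*

PROOF: (i) Coercivity follows from $\mathcal F(U)\ge\mathcal L(U,\alpha I)$. The difference $\mathcal F(U+V)-\mathcal F(U)$ lies between the values of $\mathcal L(U+V,\Lambda)-\mathcal L(U,\Lambda)$ at $\Lambda=\Lambda(U)$ and at $\Lambda=\Lambda(U+V)$. Since $\mathcal L$ is $C^1$ and $\Lambda(\cdot)$ is continuous, $\mathcal F$ is $C^1$ with the stated derivative.

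(ii) Let $U$ be critical, and rotate it so that $\Lambda(U)=\operatorname{diag}(\theta_j)$ with $\theta_1\le\dots\le\theta_k\le\mu$. Then (1.21) gives (b), and (1.20) gives $t(\theta_j)(u_j,\cdot)=0$. If $\theta_j<\mu$, then $u_j\ne0$ because $w(\theta_j)>0$. If $\theta_j=\mu$, then $b(\mu)[u_j]=0$, so $u_j=0$ by (1.6).

Conversely, let $U$ be an eigenframe. By (b), (1.9) and (1.21), the matrix $\operatorname{diag}(\theta_j)$ is stationary for $\mathcal L(U,\cdot)$. It equals $\Lambda(U)$ by lemma 1.4.2. Now (1.20) gives $D\mathcal F(U)=0$, and (1.19) gives the value.

(iii) Let $X_j$ be the spectral subspace, for $[0,\infty)$, of the bounded self-adjoint operator representing $t(\hat\lambda_j)$. By (1.7) its codimension is at most $j-1$. Given $U$, we use the selection argument of Wielandt, 1955. Choose unit vectors $q_k,q_{k-1},\dots,q_1$ in turn, with $Uq_j\in X_j$ and with $q_j$ orthogonal to those already chosen. This is possible because each step imposes at most $(j-1)+(k-j)=k-1$ linear conditions. Then

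$$\mathcal F(U)\ge\sum_j\Big\{\tfrac12t(\hat\lambda_j)[Uq_j]-\varphi(\hat\lambda_j)\Big\}\ge-\sum_j\varphi(\hat\lambda_j). \tag{1.24}$$

Suppose $t(\mu)$ is coercive plus compact, as it always is when $\dim X<\infty$. By (1.6), $b(\lambda)$ is positive definite on the eigenspace of each eigenvalue $\lambda$. So lemma 1.2.1 provides an eigenframe with levels $\hat\lambda_j$, and by (ii) this attains the bound (1.24).

In general, let $\epsilon>0$. For each $j\le k$ with $\lambda_j<\mu$, choose a $j$-dimensional subspace on which $t(\lambda_j+\epsilon)$ is negative definite. Let $X'$ be the sum of these subspaces. The minimax levels $\lambda_j'$ of the restriction of $t$ to $X'$ obey $\hat\lambda_j\le\min(\lambda_j',\mu)\le\hat\lambda_j+\epsilon$. The functional of the restricted problem is the restriction of $\mathcal F$. Apply the finite dimensional case and let $\epsilon\to0$.

(iv) Consider an eigenframe with $\theta_j<\mu$. By lemma 1.2.2, $n(\lambda)\ge j$ for all $\lambda>\theta_j$, so $\theta_j\ge\lambda_j$. Thus the levels of every eigenframe obey $\hat\lambda_j\le\theta_j\le\mu$. As $\varphi$ is strictly decreasing on $(-\infty,\mu]$, (iv) follows from (ii) and (iii).

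(v) For $\theta\le\mu$, the form $t(\theta)$ is coercive plus compact, so $t(\theta)[\cdot]$ is weakly l.s.c. Hence $\mathcal F$ is a supremum of weakly l.s.c. functions. Attainment was shown in (iii). The rest follows from (iv) and lemma 1.2.1. □

To recover Auchmuty's theorem, let $X$ be the form domain of a positive definite self-adjoint operator on a space with inner product $\langle\cdot,\cdot\rangle$. Take $t(\lambda)=a-\lambda\langle\cdot,\cdot\rangle$, $M=K=0$ and $k=1$, with

$$w(\lambda)=\operatorname{sign}(\mu-\lambda)\,|\mu-\lambda|^{2/(p-2)}.$$

Then $\varphi(\lambda)=\frac{p-2}{2p}|\mu-\lambda|^{p/(p-2)}$, and maximizing over $\theta$ gives $\mathcal F=\mathcal F_p$. For $p=4$ and general $k$, one finds

$$\mathcal F(U)=\tfrac12\sum_j\big(a[u_j]-\mu\langle u_j,u_j\rangle\big)+\tfrac14\sum_{i,l}\langle u_i,u_l\rangle^2 .$$

Up to scaling and a constant, this is the trace-penalty functional of Wen, Yang, Liu and Zhang, 2016.

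## 1.5 MORSE INDICES OF THE CRITICAL POINTS

Rotations do not change the Morse index or nullity of a critical point, so it is enough to treat eigenframes.

**Theorem 1.5.1** *Assume ($\mathcal T1$), ($\mathcal T2$) and ($\mathcal W$), and let $w$ be regular at the eigenvalues of $\Lambda(U)$. Then $\mathcal F$ is $C^2$ near $U$. Suppose further that $U$ is an eigenframe with levels $\theta_j$. Put $\rho=\#\{j:\theta_j<\mu\}$ and $m_j=\#\{l\le\rho:\theta_l=\theta_j\}$. Then*

*(i) the Morse index of $D^2\mathcal F(U)$ is*

$$\sum_{j=1}^k\big(n(\theta_j)-\#\{l:\theta_l<\theta_j\}\big), \tag{1.25}$$

*(ii) its nullity is*

$$\Big(\rho k-\tfrac12\rho(\rho+1)\Big)+\sum_{j=1}^k\big(\nu(\theta_j)-m_j\big), \tag{1.26}$$

*where the first bracket is the dimension of the orbit of $U$ under rotations.*

PROOF: By lemmas 1.4.1 and 1.4.2 and the implicit function theorem, $\Lambda(\cdot)$ is $C^1$ near $U$. So $\mathcal F$ is $C^2$ there, and its Hessian form $Q[V]$ is the maximum over $H$ of the Hessian form of $\mathcal L$ at $(V,H)$. At an eigenframe, (1.20) and (1.21) give

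$$Q[V]=\sum_jt(\theta_j)[v_j]+\Pi(\Gamma(V)),\qquad\Gamma(V)_{jl}=b_{jl}(v_j,u_l)+b_{jl}(u_j,v_l). \tag{1.27}$$

Here $\Pi(\Gamma)=\max_H\{D_\Lambda^2\mathcal L[H]-\operatorname{tr}H\Gamma\}$ is a positive definite quadratic form on symmetric matrices.

Let $S$ be the span of $u_1,\dots,u_\rho$. For fixed $j$, write $S=S_-\oplus S_0\oplus S_+$, where the summands are spanned by the $u_l$ with $\theta_l$ less than, equal to and greater than $\theta_j$. By lemma 1.2.2, $t(\theta_j)$ is negative definite on $S_-$ and positive definite on $S_+$. So on $S$ it has index $\dim S_-=\#\{l:\theta_l<\theta_j\}$ and null space $S_0$, of dimension $m_j$.

Define

$$Z_j=\{v\in X:b_{jl}(v,u_l)=0\text{ for }1\le l\le\rho\}.$$

By (1.9), $Z_j$ is $t(\theta_j)$-orthogonal to $S$. A vector of $S\cap Z_j$ therefore lies in $S_0$, and it vanishes by (b). Since $Z_j$ has codimension at most $\rho$, we get $X=S\oplus Z_j$. Consequently the restriction of $t(\theta_j)$ to $Z_j$ has index $n(\theta_j)-\#\{l:\theta_l<\theta_j\}$ and nullity $\nu(\theta_j)-m_j$.

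The map $\Gamma$ vanishes on $Z_1\times\dots\times Z_k$. So $Q$ is the orthogonal direct sum of these $k$ restricted forms and of its own restriction to $S^k$. It remains to examine $Q$ on $S^k$.

By rotation invariance, $U\Omega$ is in the null space of $Q$ for every skew-symmetric $\Omega$. Subtracting a suitable $U\Omega$ brings any $V$ in $S^k$ to the triangular form

$$v_j=\sum_{j\le l\le\rho}c_{lj}u_l .$$

For such $V$, every term in (1.27) is nonnegative. Suppose $Q[V]=0$. Then $c_{lj}=0$ whenever $\theta_l>\theta_j$, and $\Gamma(V)=0$. When $\theta_l=\theta_j$ and $l\le\rho$, (b) shows that $\Gamma(V)_{jl}$ equals $c_{lj}w(\theta_j)$ for $l>j$ and $2c_{jj}w(\theta_j)$ for $l=j$. Hence $V=0$.

Thus $Q$ is nonnegative on $S^k$, and its null space there consists of the vectors $U\Omega$. This space is complementary to the triangular tuples, so its dimension is $\rho k-\frac12\rho(\rho+1)$. □

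**Corollary 1.5.2** *Assume ($\mathcal T1$), ($\mathcal T2$) and ($\mathcal W$), with $w$ regular on $(-\infty,\mu]$. Then $\mathcal F$ is $C^2$ on $X^k$. Each critical point is either a global minimizer or has positive Morse index. In particular, every local minimizer is global.*

PROOF: The terms of (1.25) are nonnegative. If their sum is zero, then $n(\theta_j)\le j-1$ for every $j$. So $\theta_j\le\hat\lambda_j$ by (1.7), and the critical value is at most $-\sum\varphi(\hat\lambda_j)=\inf\mathcal F$. □

For example, let $t(\mu)$ be coercive plus compact, and let the levels be simple eigenvalues $\lambda_{i_1}<\dots<\lambda_{i_k}<\mu$ at which $w$ is regular. Then the critical point is nondegenerate apart from rotations, and its index is $\sum_j(i_j-j)$.

## 1.6 NECESSITY OF THE GROWTH RATE

For differentiable $w$, condition ($\mathcal W$) requires $-w'\ge10^4M\sqrt k\,w$ below $\mu$. For $k\geq2$, an inequality of this order must hold at every point below $\mu$ if (1.4) is to be true for all problems with a given $M$.

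**Theorem 1.6.1** *Let $k\ge2$ and $M>0$. Let $w$ be a strictly decreasing $C^1$ function with $w(\mu)=0$ and $w(-\infty)=\infty$. Suppose that*

$$-w'(\lambda_0)<\tfrac1{24}M\sqrt{k-1}\;w(\lambda_0)\quad\text{for some }\lambda_0<\mu .$$

*Then there are forms $t(\lambda)$ on $\mathbb R^k$ which obey ($\mathcal T1$)–($\mathcal T2$) with this $M$, have $k$ simple eigenvalues below $\mu$, and give $\inf\mathcal F>-\sum_{j=1}^k\varphi(\lambda_j)$.*

PROOF: By an affine change of $\lambda$, take $\lambda_0=0$ and $M=1$. Let $\chi$ be the tent function supported on $[\frac12,1]$ with peak $\chi(\frac34)=\frac12$. For $0<\epsilon<\min(1,\mu)$, put $\theta_k=0$ and $\theta_i=2^{-i}\epsilon$ for $i<k$. For $i<k$ define $g_i$ by

$$g_i''(\lambda)=\chi(\lambda/\theta_i),\qquad g_i(0)=g_i(\theta_i)=0 .$$

Then $|g_i'|\le\theta_i/8$ and $g_i^{[2]}(\theta_i,0,0)=\int_0^1(1-s)\chi(s)\,ds=\frac1{32}$. Let $t(\lambda)$ have the matrix

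$$\operatorname{diag}(\theta_i-\lambda)+\sum_{i<k}g_i(\lambda)\,(e_ie_k^T+e_ke_i^T).$$

We have $\frac12I\le b\le\frac32I$. At each $\lambda$, at most one $g_i''$ is nonzero, so $\|b'\|\le\frac12$. Thus ($\mathcal T1$)–($\mathcal T2$) hold with $M=1$. Each $e_i$ is an eigenvector for $\theta_i$. By lemma 1.2.1, the $\theta_i$ are simple and are $\lambda_1,\dots,\lambda_k$ in some order.

Since $b$ is bounded, the supremum in (1.19) is attained, with $\Lambda$ bounded for bounded $U$. So $\mathcal F$ is continuous and coercive, and it has a minimizer $U$. The proof of (1.24) did not use ($\mathcal W$). Suppose equality holds throughout (1.24) at $U$.

The matrix with eigenpairs $(\lambda_j,q_j)$ then maximizes $\mathcal L(U,\cdot)$. Also $t(\lambda_j)[Uq_j]=0$ with $Uq_j\in X_j$, so $Uq_j$ is in the null space of $t(\lambda_j)$. After a rotation, the maximizing matrix is $\operatorname{diag}(\theta_i)$ and each $u_i$ is a nonnegative multiple of $e_i$. By (1.21), $u_i=w(\theta_i)^{1/2}e_i$.

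Take $H_{kk}=1$ and $H_{ik}=H_{ki}=(k-1)^{-1/2}$ for $i<k$, with all other entries zero. Then (1.22) gives

$$D_\Lambda^2\mathcal L[H]=\frac1{16\sqrt{k-1}}\sum_{i<k}\sqrt{w(\theta_i)w(0)}+\frac12w'(0)+\frac1{k-1}\sum_{i<k}w^{[1]}(\theta_i,0).$$

As $\epsilon\to0$, this tends to $\frac1{16}\sqrt{k-1}\,w(0)+\frac32w'(0)$, which is positive. For small $\epsilon$ this contradicts maximality. □

The powers of $\mu-\lambda$ that produce (1.1) have $w'/w\to0$ at $-\infty$. So for any $M>0$ and $k\ge2$, each of them gives the wrong minimum for some problem.

## 1.7 NON-MONOTONE FORMS AND INDEFINITE WEIGHTS

Often $t$ is given only on an interval $[\alpha,\mu]$ and is not monotone there. A standard definiteness hypothesis in this case is that of Virozub and Matsaev, 1974:

**($\mathcal T3$):** There are $\epsilon,\eta>0$ such that, for $\lambda$ in $[\alpha,\mu]$ and $u$ in $X$, the inequality $|t(\lambda)[u]|\le\epsilon\|u\|^2$ implies $t'(\lambda)[u]\le-\eta\|u\|^2$.

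**Theorem 1.7.1** *Let $t$ be of class $C^2$ on $[\alpha,\mu]$, with $t(\alpha)$ coercive.*

*(i) If ($\mathcal T2$) holds on $[\alpha,\mu]$ with constant $M$, then $t$ has an extension to $\mathbb R$ obeying ($\mathcal T1$)–($\mathcal T2$) with constant $2M$.*

*(ii) If ($\mathcal T3$) holds, then there is a smooth function $g>0$ such that $gt$ obeys ($\mathcal T2$) on $[\alpha,\mu]$ for some $M$.*

PROOF: (i) If $M=0$, extend $t$ linearly. Otherwise, for $s>\mu$ put

$$b(s)=b(\mu)+\frac{1-e^{-2M(s-\mu)}}{2M}\,b'(\mu).$$

Then $b(s)\ge\frac12b(\mu)$ and $|b'(s)[u]|\le Mb(\mu)[u]\le2Mb(s)[u]$. Make the symmetric construction for $s<\alpha$, and integrate.

(ii) This is a version of Finsler's lemma. Fix $\lambda$ and put $f[u]=-t'(\lambda)[u]-\frac\eta2\|u\|^2$. By Dines, 1941, the image of a real vector space under a pair of quadratic forms is a convex cone. (Restriction to planes reduces this to the finite dimensional case.) Let $C$ be the image of $X$ under $(t(\lambda),f)$.

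Suppose $(t(\lambda)[u_m],f[u_m])\to(0,-1)$. Then $\|u_m\|$ is eventually bounded away from $0$, and ($\mathcal T3$) gives $f[u_m]>0$ for large $m$. This is impossible, so $(0,-1)$ is not in the closure of $C$. Separating it from $C$ gives a real $\kappa$ with $\kappa t(\lambda)+f\ge0$.

By continuity and a partition of unity, there is a smooth function $\kappa$ on $[\alpha,\mu]$ with

$$\kappa(\lambda)t(\lambda)[u]-t'(\lambda)[u]\ge\tfrac\eta4\|u\|^2 .$$

Take $g(\lambda)=\exp(-\int_\alpha^\lambda\kappa)$. Then $-(gt)'$ is uniformly coercive and $(gt)''$ is bounded, which gives ($\mathcal T2$). □

Multiplication by $g$ does not change the eigenvalues, the eigenvectors, $n$ or $\nu$. The extension creates no eigenvalue below $\alpha$. So sections 1.4 and 1.5, applied to the extension of $gt$, characterize the levels below $\mu$ for every $C^2$ problem with $t(\alpha)$ coercive that obeys ($\mathcal T3$).

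As an example, let $t(\lambda)=a-\lambda m$, where $a$ is coercive and $m$ is any form. Take $\alpha>0$ small and $g(\lambda)=1/\lambda$. Then $-(gt)'=a/\lambda^2$, so ($\mathcal T2$) holds on $[\alpha,\mu]$ with $M=2/\alpha$. The principle and the index formula thus apply to the positive spectrum of a weighted problem, with no sign or compactness condition on the weight.

## 1.8 ELLIPTIC AND DIRAC EIGENPROBLEMS

Let $\Omega$ be a bounded open set in $\mathbb R^d$. Consider weak solutions in $X=H_0^1(\Omega)$ of

$$-\operatorname{div}\big(A(x,\lambda)\nabla u\big)+c(x,\lambda)u=0. \tag{1.28}$$

The form is $t(\lambda)[u]=\int_\Omega(A\nabla u\cdot\nabla u+cu^2)\,dx$. We require

**(E1):** The symmetric matrix $A$ and the function $c$ are $C^2$ maps of $[\alpha,\mu]$ into $L^\infty(\Omega)$. Also $A(\cdot,\mu)$ is uniformly positive definite and $c(\cdot,\alpha)\ge0$.

**(E2):** $A_\lambda\le0$, $c_\lambda\le0$, $\pm A_{\lambda\lambda}\le-MA_\lambda$ and $|c_{\lambda\lambda}|\le-Mc_\lambda$.

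**Corollary 1.8.1** *Assume (E1)–(E2). Extend $t$ as in theorem 1.7.1(i), and take $w(\lambda)=(\mu-\lambda)e^{K(\mu-\lambda)}$ with $K=2\cdot10^4M\sqrt k$. Then $\mathcal F$ is $C^2$ on $H_0^1(\Omega)^k$, attains its infimum, and has no local minimizers other than global ones. The Morse indices of its critical points are finite and given by (1.25). If (1.28) has at least $k$ eigenvalues in $(\alpha,\mu)$, counting multiplicity, then the minimizers are the rotations of eigenframes for the first $k$ of them.*

PROOF: (E2) gives ($\mathcal T2$) on $[\alpha,\mu]$. Since $A(\cdot,\alpha)\ge A(\cdot,\mu)$, Poincaré's inequality shows that $t(\alpha)$ is coercive. By Rellich's theorem, $t(\mu)$ is coercive plus compact. Apply theorems 1.4.3 and 1.5.1 and corollary 1.5.2. □

This covers the delay eigenproblem $-\Delta u+\beta(x)e^{-\tau\lambda}u=\lambda u$, with $0\le\beta\in L^\infty(\Omega)$ and $\tau>0$. Here $\alpha=0$ and $M=\tau$.

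The principle also reaches some operators that are not bounded below. Consider the Dirac operator of unit mass on $\mathbb R^3$. Let its potential $V$ be measurable, tend to $0$ at infinity, and obey $-2<\inf V$ and $V\le0$. Eliminate the lower spinor component, as in Dolbeault, Esteban and Séré, 2000. The eigenvalue equation in the gap $(-1,1)$ becomes (1.2), with

$$t(\lambda)[u]=\int_{\mathbb R^3}\Big(\frac{|\sigma\cdot\nabla u|^2}{1+\lambda-V}+(1+V-\lambda)|u|^2\Big)dx. \tag{1.29}$$

Here $\sigma$ denotes the Pauli matrices. The space $X=H^1(\mathbb R^3;\mathbb C^2)$ is regarded as a real space, so multiplicities are doubled.

Take $-1<\alpha<1+\inf V$ and $\alpha<\mu<1$. Since $\|\sigma\cdot\nabla u\|_2=\|\nabla u\|_2$, the form $t(\alpha)$ is coercive. Differentiation gives ($\mathcal T2$) on $[\alpha,\mu]$ with $M=2/(1+\alpha)$. The form $\int V|u|^2$ is compact on $X$, so $t(\mu)$ is coercive plus compact. The conclusions of corollary 1.8.1 therefore hold on $X^k$ for the Dirac eigenvalues in $(-1,\mu)$.

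## References

- Auchmuty, G. (1986). Dual variational principles for eigenvalue problems. *Proc. Symp. Pure Math.*, 45:55–72.
- Auchmuty, G. (2001). Variational principles for self-adjoint elliptic eigenproblems. In Gao, Ogden and Stavroulakis, editors, *Nonsmooth/Nonconvex Mechanics*, pages 15–42. Kluwer, Dordrecht.
- Auchmuty, G. and Rivas, M. A. (2015). Unconstrained variational principles for linear elliptic eigenproblems. *ESAIM Control Optim. Calc. Var.*, 21:165–189.
- Chapman, J., Wells, L. and Lawry Aguila, A. (2023). Unconstrained stochastic CCA: unifying multiview and self-supervised learning. arXiv:2310.01012.
- Daletskii, Yu. L. and Krein, S. G. (1965). Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations. *Amer. Math. Soc. Transl. (2)*, 47:1–30.
- Dines, L. L. (1941). On the mapping of quadratic forms. *Bull. Amer. Math. Soc.*, 47:494–498.
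- Dolbeault, J., Esteban, M. J. and Séré, E. (2000). On the eigenvalues of operators with gaps. Application to Dirac operators. *J. Funct. Anal.*, 174:208–226.
- Duffin, R. J. (1955). A minimax theory for overdamped networks. *J. Rational Mech. Anal.*, 4:221–233.
- Eschwé, D. and Langer, M. (2004). Variational principles for eigenvalues of self-adjoint operator functions. *Integral Equations Operator Theory*, 49:287–321.
- Gao, W., Li, Y. and Shen, H. (2023). Weighted trace-penalty minimization for full configuration interaction. arXiv:2301.07270.
- Hadeler, K. P. (1968). Variationsprinzipien bei nichtlinearen Eigenwertaufgaben. *Arch. Rational Mech. Anal.*, 30:297–307.
- Jacob, B., Langer, M. and Trunk, C. (2026). Variational principles for self-adjoint operator functions arising from second order systems: estimates below the essential spectrum. arXiv:2611.40786.
- Kim, Y. (2016). An unconstrained framework for eigenvalue problems. arXiv:1611.09707.
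- Kressner, D. (2009). A block Newton method for nonlinear eigenvalue problems. *Numer. Math.*, 114:355–372.
- Langer, M. and Strauss, M. (2016). Triple variational principles for self-adjoint operator functions. *J. Funct. Anal.*, 270:2019–2047; arXiv:1309.0797.
- Liang, X. and Li, R.-C. (2015). The hyperbolic quadratic eigenvalue problem. *Forum Math. Sigma*, 3:e13.
- Szyld, D. B., Vecharynski, E. and Xue, F. (2015). Preconditioned eigensolvers for large-scale nonlinear Hermitian eigenproblems with variational characterizations. II. Interior eigenvalues. arXiv:1504.02811.
- Virozub, A. I. and Matsaev, V. I. (1974). The spectral properties of a certain class of self-adjoint operator functions. *Funct. Anal. Appl.*, 8:1–9.
- Voss, H. and Werner, B. (1982). A minimax principle for nonlinear eigenvalue problems with applications to nonoverdamped systems. *Math. Methods Appl. Sci.*, 4:415–424.
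- Wen, Z., Yang, C., Liu, X. and Zhang, Y. (2016). Trace-penalty minimization for large-scale eigenspace computation. *J. Sci. Comput.*, 66:1175–1203.
- Wielandt, H. (1955). An extremum property of sums of eigenvalues. *Proc. Amer. Math. Soc.*, 6:106–110.
- Yuen, H. P., Kennedy, R. S. and Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory*, 21:125–134.
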